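# A Short Proof of the Performance Guarantee for Sequential Network-Cloud Service Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a service graph with $H$ sequential stages, $m$ links and a fixed number $K\ge2$ of nonnegative additive QoS metrics. The main result of Huang, Duan, Guo, Yan and Yu is that a feasible request can be served in $O(m(H/\epsilon)^{K-1})$ time by a path that uses at most a fraction $\eta^{opt}+\epsilon$ of each of the last $K-1$ budgets, where $\eta^{opt}\le1$ is the optimal worst-case fraction. We derive this guarantee from one exchange inequality, using a simpler algorithm: among partial paths that consume the budgets in nearly the same proportions, keep the lightest. The proof needs no rounded instance, no bound on the optimum and no distinguished metric. It gives the stronger bound $(1+\epsilon)\eta^{opt}$ for all $K$ metrics in the same order of time. For the original algorithm, we complete the specification and verify the guarantee separately.

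**Index Terms**—Service composition, quality-of-service (QoS), multi-constrained path, approximation scheme, exchange argument

## 1 Introduction

A composite cloud service passes data through a chain of storage, computing and network services. Each choice along the chain consumes part of several end-to-end budgets, such as delay and cost. Deciding whether all budgets can be met is NP-hard already for two metrics, so one looks for an approximation.

Huang *et al.* [1] model the task as a path problem and propose an algorithm called SCA. Their Theorem 1 bounds its running time by $O(m(H/\epsilon)^{K-1})$. Their Theorem 2 states that the resulting path $p$ satisfies

$$w_k(p)\le(1+\rho)\,\eta^{opt}\,W_k,\qquad 2\le k\le K,\qquad \rho=\epsilon/\eta^{opt},\tag{1}$$

where $w_k$ is the $k$th metric and $W_k$ is its budget. As in earlier work on QoS routing [2], [3], the argument rounds the link weights, solves the rounded instance in a table of bounded range, selects an entry, and converts the answer back to the true weights.

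A small example suggests a more direct route. Suppose that two partial compositions reach the same server. The first has used 20 percent of the delay budget and 10 percent of the cost budget, and the second has used 60 and 30 percent. The proportions agree, so the second can be dropped without loss. If the proportions agree only approximately, the loss is small relative to the path that is dropped. Moreover, proportions range over a fixed bounded set of dimension $K-1$, however large the weights are. The first observation controls the error, and the second controls the running time.

This paper makes the following contributions, for sequential service graphs with nonnegative additive metrics and fixed $K$.

- We give an algorithm with a single pruning rule and running time $O(m(H/\epsilon)^{K-1})$.
- We prove by one exchange inequality that its output satisfies (1), with $\rho$ lowered to $\epsilon$ and with $k=1$ included.
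- We compare this proof with the known ones. We also show that (1) requires a selection rule that the listing of SCA leaves open, and we prove (1) for SCA with such a rule. That last proof follows the original approach.

Section 2 fixes the model. Section 3 contains the algorithm and its complete analysis. Section 4 makes the comparison, Section 5 discusses related work, and Section 6 concludes.

## 2 Modeling Sequential Service Composition

### 2.1 System Model

We use the sequential model of [1]. The nodes of the service graph are divided into stages

$$V_0=\{s\},\quad V_1,\ \dots,\ V_H,\quad V_{H+1}=\{t\},\qquad H\ge1.$$

Each of the $m$ links leads from one stage to the next. Parallel links are allowed, and isolated nodes are ignored. A *service path* is a path from $s$ to $t$, and we assume that one exists. A link $e$ has weights $w_1(e),\dots,w_K(e)\ge0$, which add along paths. A request specifies budgets $W_1,\dots,W_K>0$.

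Node attributes are eliminated beforehand, as in [1]. Nodes of insufficient capacity are deleted, the latency of each node is added to the delay of its outgoing links, and the latency budget is added to the delay budget. This takes linear time. Our statements, like the analysis in [1], concern the resulting instance.

In time bounds, $K\ge2$ is a constant, and arithmetic operations, including the floor, have unit cost.

### 2.2 Problem Formulation

**Definition 1.** *Load.* For any path $q$, let

$$x_k(q)=\frac{w_k(q)}{W_k},\qquad \eta(q)=\max_{1\le k\le K}x_k(q).$$

We call $\eta(q)$ the load of $q$. A service path is *feasible* if its load is at most 1.

**Problem 1.** *QoS-aware Service Composition.* Find a service path $p^{opt}$ of least load $\eta^{opt}$.

The formulation in [1] takes $0<\eta^{opt}\le1$. Our analysis does not need this restriction.

## 3 An Approximation Algorithm Based on Cone Pruning

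### 3.1 Algorithm

Let $0<\epsilon\le1$ and $N=\lceil 2H/\epsilon\rceil$. Larger values of $\epsilon$ are treated at the end of this section.

**Definition 2.** *Profile and Cone.* The profile of a path $q$ is the vector with entries $\pi_k(q)=x_k(q)/\eta(q)$. If $\eta(q)=0$, all its entries are taken to be 1. The cone of $q$ is the integer vector

$$\big(\lfloor N\pi_1(q)\rfloor,\dots,\lfloor N\pi_K(q)\rfloor\big).$$

Thus $x_k(q)=\eta(q)\pi_k(q)$ always holds, and the profiles of two paths with the same cone differ by at most $1/N$ in each entry.

The Cone Pruning Algorithm (CPA) stores some paths from $s$ at each node. A *candidate* at $v$ is a path stored at some node $u$, followed by a link from $u$ to $v$.

**Algorithm 1.** CPA

**Input:** Service graph, budgets, $\epsilon$. **Output:** Service path $p$.

1. Store the empty path at $s$.
2. For $i=1,\dots,H$ and each $v\in V_i$, group the candidates at $v$ by cone, and store at $v$ one path of least load from each group.
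3. Return a candidate at $t$ of least load.

### 3.2 Analysis

**Theorem 1.** *In the model of Section 2, for fixed $K$ and $0<\epsilon\le1$, CPA runs in $O(m(H/\epsilon)^{K-1})$ time.*

**Proof.** A profile lies in $[0,1]^K$ and has an entry equal to 1. Hence a cone lies in $\{0,\dots,N\}^K$ and has an entry equal to $N$. The position of the first such entry and the other $K-1$ entries index an array of $K(N+1)^{K-1}=O((H/\epsilon)^{K-1})$ slots at each node. Each link therefore produces at most this many candidates. We represent a path by its weights, its last link and a pointer to the stored path that it extends. A candidate is then formed and compared with the occupant of its slot in constant time. □

The count makes no reference to the sizes of the weights, so no path has to be discarded for leaving a prescribed range. We turn to the error.

**Theorem 2.** *In the model of Section 2, for $0<\epsilon\le1$, CPA returns a service path $p$ with*

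$$w_k(p)\le(1+\epsilon)\,\eta^{opt}\,W_k,\qquad 1\le k\le K.$$

**Proof.** We construct service paths $p_0,\dots,p_H$ such that the first $i$ links of $p_i$ form a stored path. Let $p_0=p^{opt}$.

Given $p_{i-1}$, write it as $qr$, where $q$ consists of its first $i$ links. Then $q$ is a candidate, so its end node stores a path $q'$ with the same cone and with $\eta(q')\le\eta(q)$. Put $p_i=q'r$. For every $k$,

$$x_k(q')=\eta(q')\,\pi_k(q')\le\eta(q)\Big(\pi_k(q)+\frac1N\Big)=x_k(q)+\frac{\eta(q)}N.\tag{2}$$

Add $x_k(r)$ to both sides and maximize over $k$. Since weights are nonnegative, $\eta(q)\le\eta(p_{i-1})$, and so $\eta(p_i)\le(1+1/N)\,\eta(p_{i-1})$.

Finally, $p_H$ is a candidate at $t$. Therefore

$$\eta(p)\le\eta(p_H)\le(1+1/N)^H\,\eta^{opt}\le\exp(\epsilon/2)\,\eta^{opt}\le(1+\epsilon)\,\eta^{opt}.\qquad\square$$

When $0<\eta^{opt}\le1$ we have $\epsilon\le\rho$, so Theorem 2 gives (1). It also shows that $p$ is feasible whenever $\eta^{opt}\le1/(1+\epsilon)$. This includes the whole range $\eta^{opt}\le1-\epsilon$ in which (1) certifies the budgets.

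The assumption $\epsilon\le1$ loses nothing. For $1<\epsilon\le K$, run CPA with accuracy 1, which changes the time bound by a constant factor. For $\epsilon>K$, compute in $O(m)$ time a shortest service path under the single weight $\sum_kx_k$. Its load is at most $\sum_kx_k(p^{opt})\le K\eta^{opt}$.

## 4 Comparative Evaluation

Nothing in this section is needed for Theorems 1 and 2.

### 4.1 The Guarantee for SCA

SCA tabulates the least first weight that is attainable under each vector $\delta$ of rounded budgets for the other metrics. Lines 16–17 of its listing do not say which $\delta$ is used to extract the path, and inequality (7) in [1] depends on that choice.

For example, take $K=H=2$, $W_1=W_2=1$ and $\epsilon=0.1$. Let the graph consist of two internally disjoint service paths with weights $(0.1,0.9)$ and $(0.2,0.2)$, carried by their first links. The last table entry yields the first path, which passes the final feasibility test of SCA. Yet its second weight is $0.9$, whereas (1) allows only $0.3$.

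We complete the specification as follows. Let $\theta=\epsilon/(H+1)$ and $\Delta=\lfloor1/\theta\rfloor$. Here $H+1$ is the number of links on a service path; the listing uses both $H-1$ and $H+1$. For $2\le k\le K$ put $\hat x_k(e)=\lfloor x_k(e)/\theta\rfloor$, and extend $\hat x=(\hat x_2,\dots,\hat x_K)$ additively to paths. For $\delta\in\{0,\dots,\Delta\}^{K-1}$, set $d^s[\delta]=0$ and compute, stage by stage,

$$d^v[\delta]=\min\big\{d^u[\delta-\hat x(e)]+w_1(e)\ :\ e=(u,v),\ \hat x(e)\le\delta\big\},$$

with $\min\emptyset=\infty$. Choose the least $j$ with $d^t[j,\dots,j]\le W_1$, and extract a path $p$ that attains this entry. The time is $O(m(\Delta+1)^{K-1})$.

**Proposition 1.** *In the model of Section 2, if $0<\eta^{opt}\le1$, then $j$ exists, and the path extracted by this version of SCA satisfies (1) and $w_1(p)\le W_1$.*

**Proof.** By induction on the stage, splitting off the last link, $d^v[\delta]$ is the least first weight of a path $q$ from $s$ to $v$ with $\hat x(q)\le\delta$.

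Let $j_0=\lfloor\eta^{opt}/\theta\rfloor$. Since $\eta^{opt}\le1$, we have $j_0\le\Delta$ and $w_1(p^{opt})\le W_1$. Each $\hat x_k(p^{opt})$ is an integer not exceeding $\eta^{opt}/\theta$, and hence is at most $j_0$. So $d^t[j_0,\dots,j_0]\le W_1$. It follows that $j$ exists, that $j\le j_0$, and that $w_1(p)\le W_1$.

Rounding loses less than $\theta$ on each of the $H+1$ links of $p$. Thus, for $k\ge2$,

$$x_k(p)\le\theta\,\hat x_k(p)+\epsilon\le\theta j_0+\epsilon\le\eta^{opt}+\epsilon=(1+\rho)\,\eta^{opt}.\qquad\square$$

### 4.2 Comparison of the Proofs

Even in this compressed form, the rounding proof has five parts: correctness of the table, transfer of the optimum to the rounded instance, a check that it stays within the table, selection of an entry, and transfer back. It yields only an additive error. To obtain a relative error, one first estimates $\eta^{opt}$ by a second algorithm, which needs its own analysis [2].

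The simplest alternative known to us is trimming, which keeps one partial solution in each cell of a grid [4], [5], [6]. To reach the exponent $K-1$, one places the grid on $K-1$ metrics and minimizes the remaining metric within each cell. The induction then carries an exact inequality for one metric and approximate inequalities for the others. A uniform grid must also be cut off using a bound on the optimum, and the proof must show that the path being tracked survives the cutoff. A geometric grid [7] avoids the cutoff, but its size depends on the logarithm of the range of the weights, so it does not give the required time bound.

**TABLE 1. Ingredients and Outcomes of the Proofs**

| | Link rounding | Uniform grid | Geometric grid | Cones |
|---|---|---|---|---|
| Auxiliary rounded instance | yes | no | no | no |
| Bound on the optimum and range check | yes | yes | no | no |
| One metric treated separately | yes | yes | yes | no |
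| Time $O(m(H/\epsilon)^{K-1})$ | yes | yes | no | yes |
| Error without a preliminary estimate | additive | additive | relative | relative |

The earlier proofs are not long, and the gain lies mainly in the steps that disappear. Our proof keeps only a count of the cells and an induction over the stages, which every method in Table 1 needs. Its inductive step is inequality (2).

There are two costs. The arrays of CPA can be larger than those of SCA by a constant factor, at most $K2^{K-1}$. Also, CPA approximates the first metric like the others, whereas the completed SCA keeps it within $W_1$. That additional property is not part of (1).

## 5 Related Work

The model and the guarantee (1) are due to Huang *et al.* [1]. The closest earlier results are those of Xue *et al.* [2], who give a $K$-approximation and approximation schemes for paths with $K$ additive constraints in general graphs. One scheme takes $O(m(n/\epsilon)^{K-1})$ time on $n$ nodes, and hop-bounded variants appear in [2], [3]. The selection rule in Section 4.1 is modeled on that work. In view of these results, we claim novelty for the argument and not for the existence of a relative-error scheme. The load is the nonlinear path length used in exact QoS routing [8].

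Pruning a dynamic program and accumulating a small error at each stage is a classical technique, developed by Ibarra and Kim [4] and Sahni [5] and systematized by Woeginger [6]. Tsaggouris and Zaroliagis [7] and Yang and Nikolova [9] apply it to vector-weighted paths with geometric grids. Our induction has the same outline. The difference lies in the cells, which are unbounded cones, and in the use of the objective itself to choose a representative.

Keeping the nearest point in each narrow cone is the idea behind Yao's geometric graphs [10]. Selecting one solution for each direction in objective space is also a heuristic in evolutionary multiobjective optimization [11]. We are not aware of an earlier use of this idea to prove the present guarantee.

Recently, Ashvinkumar [12] gave a near-linear time algorithm for restricted shortest paths in general directed graphs, with every resource approximated within $1+\epsilon$. For $K$ resources the stated time is $\widetilde O(m\log(nR)/\epsilon^{4K+1})$, where $R$ is the aspect ratio of the lengths. The method uses Poisson clocks and derandomization. It avoids polynomial dependence on the number of hops, but its larger power of $1/\epsilon$ means that it does not imply the time bound considered here.

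## 6 Conclusions

For sequential service graphs with a fixed number of nonnegative additive metrics, keeping the lightest partial path in each cone gives a $(1+\epsilon)$-approximation of the optimal load in $O(m(H/\epsilon)^{K-1})$ time, for $0<\epsilon\le1$. The time bound holds because every profile has an entry equal to 1, and the error bound follows from $H$ applications of one inequality. Together they recover and strengthen the guarantee of [1] with a simpler algorithm.
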